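# Loss Exponents for Multi-Channel Pricing and Admission Control with Spectrum-Time Chunks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectrum operator rents channels, slot by slot, to finitely many types of secondary users. Requests are Poisson, each type needs a fixed spectrum-time chunk, and channels within a band are interchangeable. Capacities and demands are proportional to $C$. For every instance with fixed prices, we find an explicit exponent $\alpha$ such that the least long-run loss per slot, measured against the fluid bound, is $\Theta(C^\alpha)$ if $\alpha>0$ and bounded if $\alpha=0$. The exponents that occur are exactly $1/2$ and the rational numbers in $[0,1/2)$ with odd denominator. Under strict complementarity, the same formula governs the best static prices. If the fully served types also have interior prices, dynamic pricing loses either $O(1)$ or $\Theta(\sqrt C)$, and it gains $\Theta(C^\alpha)$ over static pricing whenever $0<\alpha<1/2$. Finally, we give a three-type instance in which the optimal loss is bounded, yet every stationary priority policy loses a constant fraction of the revenue.

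## I. Introduction

A spectrum database lets an operator rent idle licensed channels to secondary users (SUs). Jiang, Duan and Huang [1] asked how the operator should price and admit SUs whose requests are random and last for different numbers of slots. They solved the single-channel problem by backward induction, found price ranges in which a stationary priority policy is optimal, and compared static with dynamic prices numerically. They left open the case of many channels, where a request is a chunk of the time-frequency plane.

That case has two difficulties. First, the state must record all future commitments in all bands, so backward induction reveals little. Second, corrections echo. When valuable requests are unusually numerous, the operator makes room by admitting fewer low-value SUs. Those SUs would also have filled later slots, so the correction opens a gap that needs another correction. Depending on the shapes of the chunks, the echo dies out, persists, or grows.

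We show that this echo determines the order of the optimal loss. The results are as follows.

- *Static pricing and dynamic admission.* We determine the loss exponent of every instance with fixed prices, with no nondegeneracy assumption (Theorem 1). The lower bound covers all history-dependent policies, and an explicit policy matches every positive exponent without logarithmic factors. The result extends to optimized static prices under strict complementarity. The possible exponents form a dense subset of $[0,1/2]$, and each occurs with one band and two types (Corollary 1).
- *Dynamic pricing and dynamic admission.* Under strict complementarity and interior prices for the fully served types, one algebraic test decides whether dynamic pricing loses $O(1)$ or $\Theta(\sqrt C)$ (Theorem 2). Every positive exponent above occurs as the order of the gain from dynamic pricing.
- *Stationary admission policies.* With one binding band, fixed prices and one channel per SU, a divisibility condition separates exponentially small loss from constant loss (Theorem 3). In an instance with durations 2, 3 and 6, all stationary priority policies lose $\Theta(C)$ (Theorem 4).

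Section II reviews earlier work and Section III gives the model. Sections IV and V treat static and dynamic pricing. Section VI treats stationary policies, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

Static policies for reusable resources are asymptotically optimal [2] and have constant-factor guarantees [3], [4]. Simple prices for jobs of different lengths are studied in [5]. Lei and Jasin [6] give asymptotically optimal pricing policies for deterministic service times.

The closest results on the order of the loss concern continuous time. Xie, Gurvich and Küçükyavuz [7] obtain logarithmic loss in nondegenerate overloaded networks. Bray [8] determines how much lookahead bounds the loss in an overloaded loss model. Balseiro, Ma and Zhang [9] obtain a range of exponents for stock-dependent policies, tight up to logarithms and determined by the shape of the revenue curve. We follow [1] in letting the operator see a whole slot's requests before admitting. Our exponents come from the shapes of the chunks, and they appear with finitely many fixed prices and a nondegenerate linear program.

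A related dichotomy is known for restless bandits. Nondegeneracy and stability give an exponentially small gap [10], [11], while local instability can force a square-root gap [11]. Our intermediate exponents arise on the boundary between stability and instability. Weber and Weiss [12] showed that priority policies for restless bandits need not be asymptotically optimal.

We borrow two ideas from control and signal processing. Non-minimum-phase zeros obstruct the cancellation of noise [13], [14]. Feedback can move noise away from chosen frequencies, as in sigma-delta modulation [15]. Our contribution is to reduce the admission problem to noise cancellation under a hard amplitude limit, and to find matching bounds for that problem.

## III. System Model and Problem Formulation

### A. Chunks, Requests and Policies

There are finitely many bands and SU types. Band $j$ has $Cc_j$ interchangeable channels, where $C$ and $c_j$ are positive integers. A type-$i$ SU admitted in slot $t$ uses $w_{i,u,j}$ channels of band $j$ in slot $t+u$, for $0\le u<d$. These are nonnegative integers, not all zero. The *profile* of the type is the vector polynomial
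$$w_i(z)=\sum_{u=0}^{d-1}w_{i,u}z^u .$$
The light and heavy SUs of [1] have profiles $1$ and $1+z$.

Each slot has three phases.

1. The operator posts prices $r_i(t)\in[r_i^{\min},r_i^{\max}]\subset[0,\infty)$.
2. Given the past, the request counts $D_i(t)$ are independent Poisson variables with means $C\lambda_i(r_i(t))$.
3. The operator sees these counts, admits integers $0\le A_i(t)\le D_i(t)$, and earns $\sum_i r_i(t)A_i(t)$. Rejected SUs leave.

Each $\lambda_i$ is nonnegative and twice continuously differentiable, with negative derivative and $\lambda_i(r_i^{\min})>0$. Linear demand is an example. We say that prices are *fixed* if every price interval is a single point.

We let $z$ act on sequences as a delay, $(zX)(t)=X(t-1)$. Sequences vanish for $t\le0$. The occupancy must satisfy
$$O(t):=\sum_i w_i(z)A_i(t)\le Cc\qquad\text{for all }t.$$
Policies may be randomized and may use the whole history. We write $\mathcal H_t$ for the history through slot $t$, including the random seed. A *static pricing* policy uses one deterministic price vector, which may depend on $C$ and on the horizon. Its admissions are unrestricted.

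Throughout, $K$ and $\kappa$ denote positive constants that may change from line to line. They depend on the instance, but not on $C$, the horizon or the policy. All estimates are for large $C$.

### B. The Fluid Bound

The fluid problem is
$$F=\max\Big\{\sum_i r_ix_i:\ \sum_i w_i(1)x_i\le c,\ \ 0\le x_i\le\lambda_i(r_i),\ \ r_i^{\min}\le r_i\le r_i^{\max}\Big\}.$$
Let $R_N^{s}$ and $R_N^{d}$ be the optimal expected revenues from admissions in slots $1,\dots,N$ under static and dynamic pricing. Both are subadditive in $N$, because an empty system can imitate an occupied one. We can therefore define the losses
$$L^s(C)=CF-\lim_{N\to\infty}R^s_N/N,\qquad L^d(C)=CF-\lim_{N\to\infty}R^d_N/N .$$

For multipliers $\theta\ge0$ on the bands, put $b_i=\theta\cdot w_i(1)$ and $\pi_i=\max_r\lambda_i(r)(r-b_i)^+$.

**Definition 1 (Regular Solution).** A feasible pair $(r^*,x^*)$ with multipliers $\theta$ is *regular* if the tight bands are exactly those with $\theta_j>0$, which we call *binding*, and every type is one of the following.

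- *Premium:* $\lambda_i(r_i^*)(r_i^*-b_i)=\pi_i>0$ and $x_i^*=\lambda_i(r_i^*)$.
- *Marginal:* $r_i^*=r_i^{\max}=b_i$ and $0<x_i^*<\lambda_i(r_i^*)$.
- *Excluded:* $r_i^{\max}<b_i$ and $x_i^*=0$.

This is strict complementarity. Every feasible pair has value at most $\theta\cdot c+\sum_i\pi_i$, and a regular solution attains this value. Hence $F=\theta\cdot c+\sum_i\pi_i$.

With fixed prices the fluid problem is a linear program. Every solvable linear program has a strictly complementary primal-dual pair [16], so **a regular solution always exists for fixed prices**. For other price intervals, its existence is an assumption.

Fix a regular solution. Let $\mathcal P$ and $\mathcal M$ be the sets of premium and marginal types. Let $W(z)$ and $B(z)$ be the matrices whose columns are the premium and the marginal profiles, respectively, restricted to the binding bands.

## IV. Optimal Static Pricing and Dynamic Admission

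### A. The Loss Exponent

By the Smith normal form [17], there are real polynomial matrices $U,V$ with polynomial inverses such that $S=UBV$ is rectangular diagonal. Fix any such pair. Let $s_a$ be the diagonal entry of row $a$, with $s_a=0$ if the row has none. Put $G=UW=(g_{ai})$.

With one binding band and one marginal type, $s_1$ is simply the marginal profile and the $g_{1i}$ are the premium profiles.

Write $\operatorname{ord}_\zeta f$ for the multiplicity of $\zeta$ as a zero of $f$, with $\operatorname{ord}_\zeta0=\infty$.

**Definition 2 (Resonance).** A *resonance* is a triple $(a,i,\zeta)$ with $\zeta\in\mathbb C$, $|\zeta|\le1$, and
$$m:=\operatorname{ord}_\zeta g_{ai}\ <\ n:=\operatorname{ord}_\zeta s_a .$$
Its *exponent* is $1/2$ if $|\zeta|<1$ or $n=\infty$. Otherwise its exponent is
$$\frac{n-2m-1}{2n-2m-1}.\tag{1}$$
Let $\alpha$ be the maximum of $0$ and the exponents of all resonances.

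**Theorem 1.** *Suppose that prices are fixed or, more generally, that a regular solution exists. Then $0\le L^s(C)\le KC^\alpha$, and every resonance with exponent $\beta$ gives $L^s(C)\ge\kappa C^\beta$. In particular,*
$$1+L^s(C)=\Theta(C^\alpha).$$

The proof is in Appendices B and C. The theorem implies that $\alpha$ does not depend on the choice of regular solution or of $U$ and $V$.

Formula (1) has a simple explanation. Put $k=n-m$. To cancel the fluctuations of premium demand at frequency $\zeta$ for $\tau$ slots, marginal admissions must vary by about $\sqrt C\,\tau^{k-1/2}$. They can vary only by order $C$, so cancellation fails at $\tau\approx C^{1/(2k-1)}$. The fluctuations that remain cost about $\sqrt C\,\tau^{-m-1/2}$ per slot, and this is $C$ raised to the power (1).

### B. Which Exponents Occur

**Corollary 1.** *The exponents of fixed-price instances are exactly $1/2$ and the rational numbers in $[0,1/2)$ with odd denominator. Each occurs with one band, two types and a nondegenerate fluid program.*

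*Proof.* Every value of (1) is below $1/2$ and has odd denominator. For the converse, take one band with $c=1$ and two profiles $w_1,w_2$. Set
$$r_1=2w_1(1),\qquad\lambda_1=\frac1{2w_1(1)},\qquad r_2=w_2(1),\qquad\lambda_2=1.$$
Then $\theta=1$, type 1 is premium and type 2 is marginal. The profiles $w_1=1$ and $w_2=1+2z$ give $\alpha=1/2$. For integers $0\le h<k$, the profiles
$$w_1=(1+z)^{k-1-h},\qquad w_2=(1+z)^{2k-1-h}$$
give $\alpha=h/(2k-1)$. ∎

Small changes in the prices and mean demands of these instances preserve the roles of the types, and hence the exponent.

Intermediate exponents also arise when SUs hold single channels for only one or two slots.

**Example.** Take $k$ bands with $c_j=1$. A light type uses one channel of band 1 for one slot, with price 2 and $\lambda=1/2$. For $1\le j\le k$, type $j$ uses one channel of band $j$ for two slots. If $j<k$, it also uses one channel of band $j+1$ in its first slot. It pays 1 per channel-slot and has $\lambda=1$.

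Then $\theta=(1,\dots,1)$ and the light type is premium. The other types are marginal, with $x_1^*=1/4$ and $x_{j+1}^*=(1-x_j^*)/2$. Let the first $k-1$ rows of $U$ select bands $2,\dots,k$, and let its last row be $\big((-1-z)^{j-1}\big)_{j\le k}$. Column operations reduce $UB$ to $\operatorname{diag}(1,\dots,1,(1+z)^k)$, while $G=(0,\dots,0,1)^{\mathsf T}$. For $k=1,2,3,4$ the optimal losses are therefore
$$\Theta(1),\quad\Theta(C^{1/3}),\quad\Theta(C^{2/5}),\quad\Theta(C^{3/7}).$$

### C. An Order-Optimal Admission Policy

Three lemmas support Theorem 1. The first shows that a good policy must cancel premium fluctuations. On the binding bands, define the *imbalance*
$$e(t)=B(z)A_{\mathcal M}(t)+W(z)D_{\mathcal P}(t)-Cc\qquad(t\ge1).$$
Let $\Gamma_t\in\mathcal H_{t-1}$ be the event that $\lambda_i(r_i(t))(r_i(t)-b_i)\ge\pi_i/2$ for all $i\in\mathcal P$. On $\Gamma_t$, every premium demand has conditional mean in $[\kappa C,KC]$.

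**Lemma 1.** *Any policy with expected revenue $R$ over $N$ slots satisfies*
$$\sum_{t\le N}\big(\mathbb E|e(t)|+C\Pr(\Gamma_t^c)\big)\le K\,(NCF-R+dC\,\theta\cdot c).$$

The second lemma makes an approximate plan feasible. A *plan* is a family of nonnegative real variables $\hat A_i(t)$, each known in slot $t$. Its occupancy and overflow are
$$\hat O(t)=\sum_iw_i(z)\hat A_i(t),\qquad v(t)=\sum_j\big(\hat O_j(t)-Cc_j\big)^+ .$$
To *execute* the plan, take the types in any order. Admit type-$i$ requests until their number reaches $\min(D_i(t),\lfloor\hat A_i(t)\rfloor)$, or until the next chunk does not fit with existing commitments.

**Lemma 2.** *Execution gives*
$$0\le\hat A_i(t)-A_i(t)\le1+\big(\hat A_i(t)-D_i(t)\big)^++\sum_{u=0}^{d-1}v(t+u).$$
*If $\hat A_i(t)\le D_i(t)$ is an integer and the last sum is zero, then $A_i(t)=\hat A_i(t)$.*

The third lemma cancels noise under a hard amplitude limit.

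**Lemma 3.** *Let $s\ne0$ and $g$ be real polynomials such that $g/s$ has no pole in $|z|<1$. Let $\beta$ be the maximum of $0$ and the values (1) at its poles on $|z|=1$. Let $\xi(t)$, $t\ge1$, be independent centered Poisson variables of variance $C\lambda$. For every $\varepsilon>0$ and large $C$, there are real variables $y(t)$, determined by $\xi(1),\dots,\xi(t)$, such that*
$$\mathbb Ey(t)=0,\qquad|y(t)|\le\varepsilon C,\qquad\mathbb E|s(z)y(t)+g(z)\xi(t)|\le K_\varepsilon C^\beta .$$

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix C. They lead to the following policy.

**Algorithm 1 (Static Pricing and Dynamic Admission).**

1. Post $r^*$. For $i\in\mathcal P$, record $\xi_i(t)=D_i(t)-Cx_i^*$.
2. If $\alpha=1/2$, set $y=0$. Otherwise, for every $a$ with $s_a\neq0$, obtain $y_{ai}$ by applying Lemma 3 to $(s_a,g_{ai},\xi_i)$, and set $y_a=\sum_iy_{ai}$. Set the other coordinates of $y\in\mathbb R^{\mathcal M}$ to zero.
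3. Execute the plan $\hat A_{\mathcal P}=D_{\mathcal P}$, $\hat A_{\mathcal M}=Cx^*_{\mathcal M}+V(z)y$, with zero for excluded types.

## V. Optimal Dynamic Pricing and Dynamic Admission

Rejecting $h$ premium requests costs order $h$. Lowering their expected number by $h$ through the price costs only order $h^2/C$, once the value of the freed channels is counted. However, a price cannot respond to the requests of its own slot. These two facts give a dichotomy.

**Theorem 2.** *Suppose there is a regular solution with $r_i^{\min}<r_i^*<r_i^{\max}$ for every premium type.*

1. *If there is a resonance at $\zeta=0$, then $L^d(C)$ and $L^s(C)$ are both $\Theta(\sqrt C)$.*
2. *Otherwise $0\le L^d(C)\le K$. If also $\alpha>0$, then optimal dynamic pricing earns $\Theta(C^\alpha)$ more per slot than optimal static pricing with optimal dynamic admission.*

The proof is in Appendix D. The second case always applies when $\alpha<1/2$.

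Every positive exponent in Corollary 1 occurs as such a gain, even with linear demand. In the instances of its proof, give type 1 the demand
$$\lambda_1\frac{2r_1-b_1-r}{r_1-b_1},\qquad0\le r\le2r_1-b_1 .$$
Give type 2 any decreasing linear demand on $[0,r_2]$ that equals 1 at $r_2$. The same solution remains regular. There is no resonance at zero, because $w_2(0)=1$.

A marginal type is rationed at its highest permitted price. Intermediate exponents therefore require a fixed or capped price for some type. If every price can be raised until demand vanishes, there are no marginal types, and case 1 applies whenever a band is binding.

## VI. Single-Channel Requests and Stationary Admission Policies

We now return to the requests considered in [1]. There is one band with $C$ channels, prices are fixed, and type $i$ uses one channel for $d_i$ consecutive slots.

**Theorem 3.** *Suppose the band is binding. If there is no marginal type, then $L^s(C)=\Theta(\sqrt C)$. Otherwise, let $M$ be the greatest common divisor of the marginal durations.*

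1. *If $M$ divides every premium duration, then $L^s(C)\le e^{-\kappa C}$.*
2. *If it does not, then $L^s(C)=\Theta(1)$.*

The proof is in Appendix E. For example, the loss is exponentially small when heavy SUs are premium and light SUs are marginal. When the roles are reversed, the loss stays bounded away from zero.

A *stationary priority policy* fixes an ordered list of some of the types. In every slot it serves the listed types in that order, as far as free channels allow, and rejects all others. With one channel, such policies are optimal over wide ranges of prices [1]. With many channels, all of them can fail.

**Theorem 4.** *Consider three types with durations $(2,3,6)$, prices $(4,5,6)$ and mean demands $(C/10,\,C/10,\,2C)$. The optimal loss is $\Theta(1)$ per slot, but every stationary priority policy loses $\Theta(C)$ per slot in the long run.*

The proof is in Appendix F. Fluctuations of the first-priority type slowly move channels between residue classes of slots. A priority policy does not resist this drift, and so it eventually starves the second-priority type in some residue class.

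## VII. Conclusion and Future Work

We determined the loss exponent of slotted multi-channel admission control with deterministic chunks. It is set by the zeros of polynomials built from the chunk shapes. Under the assumptions of Theorem 2, dynamic pricing makes the loss bounded unless there is a resonance at the origin.

Several questions remain. We have not found the leading constants. When $\alpha=0$, we have not classified the finer order of the loss beyond Theorems 1 and 3. Random durations, and chunks that need adjacent frequencies, lie outside the model.

## Appendix A: Proofs for Lemmas 1 and 2

**Lemma 1.** Admit nobody after slot $N$, and define
$$\ell(t)=\theta\cdot(Cc-O(t))+\sum_i\big[C\pi_i-(r_i(t)-b_i)A_i(t)\big].$$
Since $\sum_t\theta\cdot O(t)=\sum_{t,i}b_iA_i(t)$, we have
$$NCF-R=\sum_{t\le N}\mathbb E\ell(t)-\sum_{t>N}\mathbb E\,\theta\cdot O(t).\tag{2}$$
The last sum lies in $[0,dC\,\theta\cdot c]$.

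The bracket in $\ell(t)$ is nonnegative for a marginal type, and is at least $\kappa A_i(t)$ for an excluded type. For a premium type, write $r=r_i(t)$. The mean of its bracket given $\mathcal H_{t-1}$ is at least
$$C\big[\pi_i-\lambda_i(r)(r-b_i)^+\big]+(r-b_i)^+\,\mathbb E[D_i(t)-A_i(t)\mid\mathcal H_{t-1}].$$
Both terms are nonnegative. If the type meets the condition in $\Gamma_t$, then $r-b_i\ge\kappa$. Otherwise the first term is at least $C\pi_i/2$, while the mean of $D_i(t)$ is at most $KC$.

Thus $K\,\mathbb E\ell(t)$ bounds $C\Pr(\Gamma_t^c)$. It also bounds the expected numbers of idle binding channels, premium rejections and excluded admissions in slot $t$. The imbalance $e$ is obtained by applying fixed polynomials in $z$ to these three sequences. Summing over $t$ and using (2) proves the lemma. ∎

**Lemma 2.** The claims are immediate if $A_i(t)=\min(D_i(t),\lfloor\hat A_i(t)\rfloor)$. Otherwise $\hat A_i(t)-A_i(t)\ge1$, and a chunk failed to fit in some band $j$ and slot $t+u$. Put $w=w_{i,u,j}\ge1$.

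The commitment there exceeded $Cc_j-w$. It was also at most $\hat O_j(t+u)-w(\hat A_i(t)-A_i(t))$, because the plan is nonnegative and admissions never exceed it. Therefore
$$0\le\hat A_i(t)-A_i(t)-1<v(t+u),$$
which gives both claims. ∎

## Appendix B: Proof for Theorem 1, Lower Bound

Lemma 1 gives $L^s\ge L^d\ge0$.

We use the following estimate. If $\xi_h$ are independent centered Poisson variables with variances in $[\kappa C,KC]$, then for all complex $\gamma_h$ and $\gamma$,
$$\mathbb E\Big|\sum_h\gamma_h\xi_h-\gamma\Big|\ge\kappa\sqrt C\Big(\sum_h|\gamma_h|^2\Big)^{1/2}.\tag{3}$$
Indeed, $X=\sum_h\gamma_h\xi_h$ satisfies $\mathbb E|X|^4\le K(\mathbb E|X|^2)^2$. Hölder's inequality then gives $\mathbb E|X|\ge\kappa(\mathbb E|X|^2)^{1/2}$. Also $|\gamma|\le\mathbb E|X-\gamma|$, so $\mathbb E|X|\le2\,\mathbb E|X-\gamma|$.

Fix a resonance $(a,i,\zeta)$ with exponent $\beta$. Put $f=(Ue)_a$ and $Y=(V^{-1}A_{\mathcal M})_a$, taking $Y=0$ if $s_a=0$. Capacity forces $|Y(t)|\le KC$. Beyond a fixed initial slot $t_0$,
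$$f(t)=s_a(z)Y(t)+\sum_{h\in\mathcal P}g_{ah}(z)D_h(t)+\text{constant}.\tag{4}$$
Moreover, $\sum_{t\le N}\mathbb E|f(t)|\le K\sum_{t\le N}\mathbb E|e(t)|$. These facts hold under both kinds of pricing.

Now let prices be static. If $\Gamma_t$ fails, it fails in every slot, and Lemma 1 gives a loss of order $C$ per slot. So assume it holds. Then (3) applies to $\xi_h(t)=D_h(t)-\mathbb ED_h(t)$. By Lemma 1, it suffices to prove
$$\sum_{t\le N}\mathbb E|f(t)|\ge\kappa NC^\beta-O_C(1),\tag{5}$$
where the last term does not depend on $N$ or on the policy.

*Case 1: $n=\infty$.* Here $s_a=0$ and $g_{ai}\neq0$. Equations (3) and (4) give $\mathbb E|f(t)|\ge\kappa\sqrt C$ for $t>t_0$.

*Case 2: $|\zeta|<1$.* Fix $t>t_0$ and put $\Delta_tX=\mathbb E[X\mid\mathcal H_t]-\mathbb E[X\mid\mathcal H_{t-1}]$. Form the power series
$$\tilde f(z)=\sum_{u\ge0}\Delta_tf(t+u)z^u,\qquad\tilde Y(z)=\sum_{u\ge0}\Delta_tY(t+u)z^u .$$
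The second has bounded coefficients, so it converges in $|z|<1$. The operator $\Delta_t$ annihilates everything known before slot $t$, and also all demands after slot $t$. Hence (4) gives
$$\tilde f(z)=s_a(z)\tilde Y(z)+\sum_hg_{ah}(z)\xi_h(t).$$
Differentiate $m$ times at $\zeta$. The first term on the right vanishes because $m<n$, while $g_{ai}^{(m)}(\zeta)\ne0$. By (3),
$$\kappa\sqrt C\le\mathbb E|\tilde f^{(m)}(\zeta)|\le2\sum_{u\ge m}\frac{u!}{(u-m)!}|\zeta|^{u-m}\,\mathbb E|f(t+u)|.$$
The weights decay geometrically, and $\mathbb E|f|\le KC$ in every slot. Summing over $t\le N$ gives (5) with $\beta=1/2$.

*Case 3: $|\zeta|=1$ and $n<\infty$.* Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$ and $|\psi|\le1$. For $t_1\ge t_0$ and an integer $\tau$, put
$$\varphi(t)=\zeta^t\psi\big((t-t_1)/\tau\big).$$
For a polynomial $p=\sum_up_uz^u$, define $p^*\varphi(t)=\sum_up_u\varphi(t+u)$. For any sequence $X$,
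$$\sum_t\varphi(t)\,p(z)X(t)=\sum_tp^*\varphi(t)\,X(t).$$

Let $\nu=\operatorname{ord}_\zeta p$. The sums $\sum_up_u\zeta^uu^h$ vanish for $h<\nu$ but not for $h=\nu$. Taylor's formula therefore gives, for some $\gamma_p\ne0$,
$$p^*\varphi(t)=\zeta^t\Big[\gamma_p\,\tau^{-\nu}\psi^{(\nu)}\big((t-t_1)/\tau\big)+O(\tau^{-\nu-1})\Big].$$
This sequence is supported on $O(\tau)$ slots. No derivative of $\psi$ vanishes identically, so for large $\tau$,
$$\sum_t|s_a^*\varphi(t)|\le K\tau^{1-n},\qquad\sum_t|g_{ai}^*\varphi(t)|^2\ge\kappa\tau^{1-2m}.$$

Multiply (4) by $\varphi(t)$ and sum over $t$. Using (3) and $|Y|\le KC$, we obtain
$$\sum_{t_1<t\le t_1+\tau}\mathbb E|f(t)|\ge\kappa\sqrt C\,\tau^{1/2-m}-KC\tau^{1-n}.$$
Choose $\tau=\lceil K_0C^{1/(2n-2m-1)}\rceil$, with $K_0$ so large that the second term is at most half the first. Each window then has average at least $\kappa\sqrt C\,\tau^{-m-1/2}\ge\kappa C^\beta$. Summing over disjoint windows gives (5). ∎

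## Appendix C: Proofs for Lemma 3 and Theorem 1, Upper Bound

### A. Proof for Lemma 3

*Step 1: Reduction to one pole.* Replace $\xi(t)$ by $\xi(t)\mathbf 1\{|\xi(t)|\le\sqrt C\log C\}$ minus its mean. By the Poisson tail bound, this changes it by $O(1)$ in $L^1$. We may thus assume that the $\xi(t)$ are independent and centered, with
$$|\xi(t)|\le2\sqrt C\log C,\qquad\|\xi(t)\|_p\le K_p\sqrt C\quad(2\le p<\infty).$$

Expand in partial fractions:
$$\frac gs=T(z)+\sum_{|\zeta|=1}\frac{P_\zeta(z)}{(1-z/\zeta)^{k_\zeta}} .$$
The sum runs over the poles on the circle, $k_\zeta$ is the order of the pole, and $P_\zeta$ is a polynomial. The function $T$ has no pole in $|z|\le1$. Its Taylor coefficients are absolutely summable, so $|T\xi|\le K\sqrt C\log C$.

Fix one pole $\zeta$, with its numbers $m$, $n$ and $k=n-m$. Put $u=z/\zeta$ and $\tau=C^{1/(2k-1)}$. Given $\eta>0$, we construct a causal, centered, complex sequence $y_\zeta$ with
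$$|y_\zeta|\le K\eta C+o(C),\qquad\mathbb E\big|(1-u)^m\big(\xi-(1-u)^ky_\zeta\big)\big|\le K_\eta\sqrt C\,\tau^{-m-1/2},\tag{6}$$
where the first $K$ does not depend on $\eta$.

This suffices. Set $y=-\operatorname{Re}\big(T\xi+\sum_\zeta P_\zeta y_\zeta\big)$. Then $sy+g\xi$ is the real part of the sum of the errors in (6), each multiplied by the fixed polynomial $sP_\zeta/(1-u)^n$. The quantity $\sqrt C\,\tau^{-m-1/2}$ is $C$ raised to the power (1). A small $\eta$ gives $|y|\le\varepsilon C$.

*Step 2: Layers.* A single linear filter with memory $\tau$ would exceed the amplitude limit with constant probability. We therefore use a sequence of faster and faster filters, each taking over when the slower ones are full.

Put $\tau_l=\tau/16^l$ and $\rho_l=1-1/\tau_l$ for $0\le l\le l^*$, where $l^*$ is the last index with $\tau_l\ge2$. Layer $l$ has a state $X_l$, initially zero. In slot $t$, let $J(t)$ be the least $l$ such that
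$$|X_l(t-1)|\le\eta\,2^l\sqrt{C\tau_l}.$$
If there is none, put $J(t)=l^*+1$. Define
$$\xi_l(t)=\xi(t)\mathbf 1\{J(t)=l\},\qquad X_l(t)=\rho_l\zeta^{-1}X_l(t-1)+\xi_l(t).$$
Thus $X_l=(1-\rho_lu)^{-1}\xi_l$. A layer receives input only when it is below its threshold, so
$$|X_l(t)|\le\eta\,2^l\sqrt{C\tau_l}+2\sqrt C\log C.\tag{7}$$

The index $J(t)$ is known before $\xi(t)$. Each $\xi_l$ is therefore a martingale difference sequence. For such a sequence $(Z_t)$ and $p\ge2$, Burkholder's inequality [18] and Minkowski's inequality give
$$\Big\|\sum_tZ_t\Big\|_p\le K_p\Big(\sum_t\|Z_t\|_p^2\Big)^{1/2}.$$
Hence $\|X_l(t)\|_p\le K_p\sqrt{C\tau_l}$.

For $l\ge1$, the event $J(t)=l$ requires layer $l-1$ to exceed its threshold. Markov's inequality with $p=8m+6$ gives
$$\Pr(J(t)=l)\le K_\eta2^{-(8m+6)l}\qquad(0\le l\le l^*+1).\tag{8}$$
Orthogonality of martingale differences then yields
$$\mathbb E|X_l(t)|\le\big(\mathbb E|X_l(t)|^2\big)^{1/2}\le K_\eta\sqrt{C\tau_l}\;2^{-(4m+3)l}.\tag{9}$$

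*Step 3: Filters.* Let $H_l=(1-\rho_l)/(1-\rho_lu)$. The absolute values of its coefficients sum to 1, and
$$1-H_l=(\tau_l-1)(1-u)H_l,\qquad H_l\xi_l=X_l/\tau_l.\tag{10}$$
Define $y_\zeta=\sum_{l\le l^*}y_l$, where
$$y_l=\frac{(1-H_l^{m+1})^k}{(1-u)^k}\,\xi_l=\frac{(\tau_l-1)^k}{\tau_l}\,H_l^{k-1}(1+H_l+\dots+H_l^m)^kX_l .$$
This sequence is causal and centered. By (7),
$$|y_\zeta|\le K\sum_{l\le l^*}\tau_l^{k-1}\big(\eta2^l\sqrt{C\tau_l}+2\sqrt C\log C\big)\le K\eta C+KC\tau^{-1/2}\log^2C .$$
Here we used $\tau_l^{k-1/2}\le4^{-l}\sqrt C$ and $l^*\le K\log C$. This proves the first part of (6).

For the second part, let $Q$ be the polynomial $Q(h)=\big(1-(1-h^{m+1})^k\big)/h^{m+1}$. By (10), the error of layer $l$ is
$$(1-u)^m\big(\xi_l-(1-u)^ky_l\big)=\frac{(1-H_l)^mQ(H_l)}{(\tau_l-1)^m\,\tau_l}\,X_l .$$
By (9), its expected modulus is at most
$$K_\eta\sqrt C\,\tau_l^{-m-1/2}\,2^{-(4m+3)l}=K_\eta\sqrt C\,\tau^{-m-1/2}\,2^{-l}.$$
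These bounds are summable in $l$.

The unassigned input contributes the error $(1-u)^m\xi_{l^*+1}$. By (8) and $16^{l^*+1}>\tau/2$, its expected modulus is at most $K_\eta\sqrt C\,\tau^{-m-3/4}$. This completes (6). ∎

### B. Proof for the Upper Bound

Consider Algorithm 1. By regularity, we can fix $\varepsilon,\delta>0$ so small that
$$0\le\hat A_i(t)\le C(\lambda_i(r_i^*)-\delta)\qquad(i\in\mathcal M),$$
and, on every nonbinding band $j$,
$$\hat O_j(t)\le C(c_j-\delta)+K\sum_{u=0}^{d-1}|\xi(t-u)|.$$
Since $(x-\delta C)^+\le x^2/(4\delta C)$, the expected overflow on these bands is $O(1)$. For the same reason, $\mathbb E(\hat A_i(t)-D_i(t))^+=O(1)$.

On the binding bands, for $t\ge d$,
$$\hat O-Cc=BVy+W\xi=U^{-1}(Sy+G\xi).$$
If $\alpha=1/2$, then $y=0$ and the expected norm is $O(\sqrt C)$. If $\alpha<1/2$, every row with $s_a=0$ has $g_{ai}=0$ for all $i$. Lemma 3 applies to all other rows, so the expected norm is $O(C^\alpha)$.

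Lemma 2 now gives $\mathbb E(\hat A_i(t)-A_i(t))\le KC^\alpha$ for $t\ge d$. Since $\mathbb E\hat A(t)=Cx^*$, the plan has expected revenue exactly $CF$ per slot. Hence $L^s(C)\le KC^\alpha$. ∎

## Appendix D: Proof for Theorem 2

*Item 1.* Theorem 1 gives $L^d\le L^s\le K\sqrt C$. For the lower bound, take a row $a$ with a resonance at zero, and let $m=\min_h\operatorname{ord}_0g_{ah}$. Let $\gamma_h$ be the coefficient of $z^m$ in $g_{ah}$. Not all $\gamma_h$ are zero.

Apply $\Delta_t$ to (4) at slot $t+m$. The coefficients of $s_a$ vanish through degree $m$, and those of each $g_{ah}$ vanish below degree $m$. All terms of degree above $m$ are known before slot $t$. Therefore
$$\Delta_tf(t+m)=\sum_h\gamma_h\big(D_h(t)-C\lambda_h(r_h(t))\big).$$
Applying (3) conditionally on $\mathcal H_{t-1}$ gives
$$\kappa\sqrt C\,\Pr(\Gamma_t)\le2\,\mathbb E|f(t+m)|.$$
Summing over $t$ and using both terms of Lemma 1 gives $L^d\ge\kappa\sqrt C$.

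*Item 2.* Rows with $s_a=0$ have $g_{ai}=0$, and the other ratios $g_{ai}/s_a$ have no pole at zero. Choose a real common denominator $q$ of these ratios with $q(0)=1$. There is then a polynomial matrix $P$ with $SP=qG$, that is, $BVP=qW$.

For $i\in\mathcal P$, put $\xi_i(t)=D_i(t)-C\lambda_i(r_i(t))$. Let $\bar\xi_i(t)$ be its projection onto $[-\varepsilon C,\varepsilon C]$. Choose premium prices by
$$C\lambda_i(r_i(t))=Cx_i^*+(q(z)-1)\bar\xi_i(t).$$
The right side involves only earlier slots, because $q(0)=1$. For small $\varepsilon$ the price exists, because $r_i^*$ is interior and $\lambda_i'<0$. Keep the other prices at $r^*$, and execute the plan
$$\hat A_{\mathcal P}=D_{\mathcal P}=Cx_{\mathcal P}^*+q\bar\xi+(\xi-\bar\xi),\qquad\hat A_{\mathcal M}=Cx_{\mathcal M}^*-VP\bar\xi ,$$
with zero for excluded types.

We have $\mathbb E\xi=0$ and $\mathbb E|\xi|^2\le KC$, so $\mathbb E|\xi-\bar\xi|=O(1)$. Hence $\mathbb E\hat A(t)=Cx^*+O(1)$.

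On the binding bands, for $t\ge d$, we have $\hat O-Cc=W(\xi-\bar\xi)$. For small $\varepsilon$, the marginal demand limits and the nonbinding bands are handled as in Appendix C. By Lemma 2, execution costs $O(1)$ per slot.

Finally, $\mathbb E(r_i(t)-r_i^*)^2\le K/C$. The function $\lambda_i(r)(r-b_i)$ has zero derivative at each premium price $r_i^*$. Thus
$$\mathbb E\sum_i(r_i(t)-b_i)\hat A_i(t)\ge C\sum_i\pi_i-K,\qquad\mathbb E\sum_ib_i\hat A_i(t)\ge C\,\theta\cdot c-K.$$
Adding these shows that $L^d\le K$. The statement about the gain follows from Theorem 1. ∎

## Appendix E: Proof for Theorem 3

Write $[h]=1+z+\dots+z^{h-1}$, so that $w_i=[d_i]$. If there is no marginal type, then $s_1=0$, and some premium type uses the band. Hence $\alpha=1/2$.

Otherwise, apply Euclid's algorithm using $[h]=[h-h']+z^{h-h'}[h']$. It produces an integer polynomial vector $P$ with $BP=[M]$. Also $[M]$ divides every entry of $B$. We may therefore take $s_1=[M]$ and $g_{1i}=[d_i]$.

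The zeros of $[M]$ are simple and lie on the unit circle, so $\alpha=0$. If $M\nmid d_i$ for a premium type, a primitive $M$th root of unity gives a resonance with $n=1$ and $m=0$. Its exponent is zero, and Theorem 1 gives item 2.

For item 1, each $[d_i]/[M]$ with $i\in\mathcal P$ is an integer polynomial. Let $\chi(t)=\mathbf 1\{M\mid t\}$, and let $h_0=C-\sum_id_i\lfloor Cx_i^*\rfloor$, a bounded integer. Plan $\hat A_{\mathcal P}=D_{\mathcal P}$ and no excluded admissions. Let $\hat A_{\mathcal M}$ be the positive part of the integer vector
$$\lfloor Cx^*_{\mathcal M}\rfloor+P(z)\Big(h_0\chi-\sum_{i\in\mathcal P}\frac{[d_i]}{[M]}\big(D_i-\lfloor Cx_i^*\rfloor\big)\Big).$$
Without the positive part, the planned occupancy would be exactly $C$ after a fixed initial period, because $[M]\chi=1$.

Fix a later slot $t$ and a small $\varepsilon$. Except with probability $e^{-\kappa C}$, all demands within $K$ slots of $t$ are within $\varepsilon C$ of their means. On this event, within $2d$ slots of $t$, the positive part has no effect and $\hat A\le D$. By Lemma 2, the plan is then executed exactly in slots $t-d+1,\dots,t$. So in slot $t$ no channel is idle and no premium request is rejected.

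With fixed prices, $\mathbb E\ell(t)$ is a weighted sum of the expected idle channels and premium rejections. The Cauchy–Schwarz inequality gives $\mathbb E\ell(t)\le KCe^{-\kappa C}$, and (2) proves item 1. ∎

## Appendix F: Proof for Theorem 4

Name the types by their durations. The regular solution has $\theta=1$, premium types 2 and 3, and marginal type 6 with $x_6^*=1/12$. Theorem 3 shows that the optimal loss is $\Theta(1)$.

By (2), each idle channel and each premium rejection costs at least 1. A list that omits a premium type therefore loses order $C$. So does a list that omits type 6, since on average at least half the channels are then idle. If type 6 precedes a premium type, that type is rejected whenever $D_6\ge C$, which has probability $1-o(1)$.

It remains to treat the lists $(i,j,6)$ with $\{i,j\}=\{2,3\}$. Consider a window of $2K_0C$ slots, where the integer $K_0$ is chosen below. Put $\varepsilon=10^{-3}$. With probability $1-o(1)$, throughout the window,
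$$D_6\ge C,\qquad|D_2-C/10|\le\varepsilon C,\qquad|D_3-C/10|\le\varepsilon C.\tag{11}$$
Assume (11). No channel is then left idle, so after the first slot of the window, admissions equal releases. Define
$$Y(t)=A_j(t)+\sum_{0\le l<6/j}A_6(t-lj)\in[0,C].$$
Equating admissions and releases gives
$$Y(t-j)-Y(t)=A_i(t)-A_i(t-i).\tag{12}$$
Call a slot *blocked* if $A_i<D_i$, and *bad* if $A_j\le C/20$. A blocked slot is bad. A bad slot rejects at least $C/25$ type-$j$ requests.

*Step 1: Two likely events.* Put $Z(t)=D_i(t)-D_i(t-i)$. Along a progression of difference $j$, these variables are independent and centered, with variance $C/5$.

Suppose no slot in the second half of the window is blocked. By (12), the sum of $Z$ along a fixed progression of $K_0C/j-O(1)$ terms then has modulus at most $C$. By the central limit theorem, this has probability below $1/4$ if $K_0$ is large.

Next, split the window into blocks of about $\delta C$ slots. By Doob's fourth-moment inequality, some partial sum along a progression within a given block exceeds $C/100$ in modulus with probability $O(\delta^2)$. Hence, with probability $1-O(K_0\delta)$, every sum of $Z$ along a progression of difference $j$ that spans at most $\delta C$ slots is at most $C/20$.

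Fix $\delta$ small. With probability at least $1/2$, this bound and (11) both hold, and the second half of the window contains a blocked slot $\sigma_0$.

*Step 2: Many bad slots.* On that event, split $(\sigma_0-\lfloor\delta C\rfloor,\sigma_0]$ into intervals $(\sigma',\sigma]$ in which only the last slot is blocked. We show that at least one sixth of each interval is bad. This is clear if $\sigma-\sigma'\le6$.

Otherwise, for $t\in\{\sigma,\sigma-j\}$, slot $t-i$ is not blocked. By (11),
$$A_j(t)\ge\min\{D_j(t),\ A_j(t-j)-2\varepsilon C\}.$$
Since $A_j(\sigma)=0$, it follows that $A_j(\sigma-j)\le2\varepsilon C$ and $A_j(\sigma-2j)\le4\varepsilon C$. Type $j$ is not fully served in any of these three slots, so type 6 is not admitted in them. Hence $Y(\sigma)=0$.

Now sum (12) backwards from $\sigma$. Whenever $\sigma-lj>\sigma'+3$,
$$A_j(\sigma-lj)\le Y(\sigma-lj)\le\sum_{h=0}^{l-1}Z(\sigma-hj)\le C/20 .$$
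The interval therefore contains at least $(\sigma-\sigma'-3)/3\ge(\sigma-\sigma')/6$ bad slots.

So each window of $2K_0C$ slots has at least $\kappa C^2$ expected premium rejections. The long-run loss is at least $\kappa C$ per slot, and it is trivially at most $CF$. ∎
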